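# TWO TRUST REGION CONSTRAINTS AND THE LIMITS OF HYPERBOLIC AND ENTROPIC FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a constraint qualification, quadratic minimization with one two-sided quadratic constraint reduces to semidefinite programming. We show that a second constraint puts the problem beyond much larger classes of convex programs. Suppose that two constraints are active at a feasible point, with independent gradients, and that their Hessians on the common tangent space are independent and have a combination of rank $r\ge3$. Consider finite lifted formulations whose constraints do not depend on the objective. No such formulation is exact if it is built from hyperbolicity cones, sets having a self-concordant barrier with rational Hessian, convex polynomial inequalities, exponential, power, and quantum relative entropy cones, and closed convex constraints definable in $\mathbb R_{\rm an,exp}$ with fewer than $r$ arguments. Nor does it estimate, within any constant factor, the decrease available from a generic nearby point where both constraints are active. The result applies to two ellipsoids in dimension at least five whose boundaries cross transversally along a set that is not locally contained in a hyperplane.

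**Key words.** trust region subproblems, implicit convexity, extended formulations, hyperbolic programming, quantum relative entropy, definite matrix pencils

**AMS subject classifications.** 90C20, 90C22, 90C25, 14P10, 15A22

## 1. Introduction.

The step of a trust region method minimizes a quadratic model over a region described by quadratic inequalities. We study the problem

$$(P)\qquad \begin{array}{ll}\min&\mu(y):=y^tBy-2\psi^ty\\ \text{subject to}&\beta_i\le q_i(y):=y^tC_iy+2c_i^ty\le\alpha_i,\quad i=1,\dots,k,\end{array}$$

where $y\in\mathbb R^n$, the symmetric matrices $B$ and $C_i$ may be indefinite, and bounds may be infinite.

For $k=1$ and $c_1=0$, Stern and Wolkowicz [27] characterized the global minimizers under a constraint qualification and found a concave dual with no gap. They concluded that the problem is implicitly convex, and they presented the two-sided constraint as progress toward two independent constraints. In current language, one replaces $yy^t$ by a matrix $Y\succeq yy^t$, and the resulting convex set gives the correct optimal value although it does not depend on the objective. They also related this value to the realness of the spectrum of a nonsymmetric matrix.

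The case of two ellipsoids is the subproblem of Celis, Dennis, and Tapia (CDT) [7]. It can be solved to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$ [2], [3]. Its semidefinite relaxation has been strengthened repeatedly [5], [1], [6]. Exact formulations are known for two balls [16] and for certain constraints whose boundaries do not cross [29]. A hidden convex reformulation of the general CDT problem is posed as an open question in [28]; see also [8].

Scheiderer [25] proved that some convex semialgebraic sets have no semidefinite formulation; see also [11], [4]. These arguments rest on sums of squares, so they leave other convex models available. One model, suggested by [27], is to require nonnegative eigenvalues in a linear space of nonsymmetric matrices with real spectra. Such constraints are convex [17] and belong to hyperbolic programming [15], which has recently been shown to be more expressive than semidefinite programming [22]. Interior point methods also handle transcendental constraints, such as the quantum relative entropy cone [13].

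In this paper we show that these models do not suffice, separately or together, once two constraints cross in the sense of §2.1. This requires $n\ge5$. We allow any finite number of auxiliary variables and cones of any size, and we assume that the objective enters only as a linear function of $(y,Y)$.

The obstruction is the planar set

$$\Sigma=\{x\in\mathbb R^2:\ x_2\ge (x_1)_+^4\},$$

whose boundary joins a half-line to half of a quartic curve. This set has a semidefinite lift. Nevertheless, we prove that in every exact tame formulation of a problem with a crossing, $\Sigma$ is a limit of plane sections of a *single constraint*, with no projection involved.

Magnification at a generic point of a lift comes from [25], and analytic versions appear in [11], [22]. Nonexposed faces and singular points were used in [21], [14] to show that particular moment relaxations are inexact. Our cusp is related to Stengle's example [26]. A different obstruction to products of small cones is given in [24]. The contributions here are to find the cusp at every point of a crossing, to show that lifting cannot remove its effect, and to exclude transcendental constraints by a monodromy argument for definite pencils.

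Section 2 defines formulations and their limit sections. In §3 we reduce a crossing to a standard form and derive the necessary condition just described. In §4 we show that eigenvalue and entropy constraints violate it. The main theorem and its application to the CDT problem are in §5.

### 1.1. Notations.

We write $(t)_+=\max\{t,0\}$ and $\Sigma_c=\{x:x_2\ge c(x_1)_+^4\}$. The feasible set of $(P)$ is $F$, and its optimal value is $\mu^*$.

A set or map is *tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. This includes everything defined by finite first-order formulas in polynomials, exponentials, and logarithms. We use four facts, of which the first three are in [9], [10] and the last is in [18].

* (T1) A tame family of nonempty sets has a tame selection. A tame map on an open set is analytic on a dense open subset.
* (T2) A bounded tame function on $(0,\delta)$ has a limit at $0$.
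* (T3) The members of a tame family have a bounded number of connected components.
* (T4) A Hausdorff limit of members of a tame family of closed subsets of a fixed ball is tame.

Convergence of closed convex sets is in the Painlevé–Kuratowski sense [23, Chapter 4]. It is metrizable, and every sequence has a convergent subsequence. A compact subset of the interior of the limit is eventually contained in the approximating sets. Limits commute with finite intersections when the limits have a common interior point. They commute with affine preimages when the range of the map meets the interior of the limit.

## 2. Convex formulations.

### 2.1. Formulations and crossings.

A *formulation* of $(P)$ is a set

$$K=\{w=(y,Y,y'):\ A_j(w)\in K_j,\ j=1,\dots,J\} \tag{2.1}$$

that contains a point $(y,yy^t,y')$ for every $y\in F$. Here $y'$ is a finite vector of auxiliary variables, the maps $A_j$ are affine, and the sets $K_j\subset\mathbb R^{d_j}$ are closed, convex, and tame. We call $d_j$ the number of *arguments* of constraint $j$.

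For a quadratic function $f$, let $\hat f(w)$ be the affine function obtained on replacing $yy^t$ by $Y$. Then $\mu_K:=\inf_K\hat\mu\le\mu^*$. The formulation is *exact* if equality holds for every objective. For $\kappa\ge1$, it is *$\kappa$-accurate at* $\bar y\in F$ if

$$\mu(\bar y)-\mu_K\le\kappa\,(\mu(\bar y)-\mu^*) \tag{2.2}$$

for every objective that is bounded below on $F$. An exact formulation is $1$-accurate everywhere.

Let $y^\circ\in F$ be a point at which the active constraints have linearly independent gradients, and let $T$ be their common tangent space. We call $y^\circ$ a *crossing of rank $r$* if the restrictions to $T$ of the active forms $C_i$ span a space of dimension at least two that contains a form of rank $r\ge3$.

Let $\mathcal X\subset F$ be a small tame neighborhood of $y^\circ$ in the manifold on which these constraints remain active, and put $m=\dim\mathcal X$. Every point of $\mathcal X$ is a crossing of rank at least $r$. By (T1) there is a tame selection

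$$w(y)=(y,yy^t,y'(y))\in K,\qquad y\in\mathcal X.$$

Fix one. A point $\bar y\in\mathcal X$ is *ordinary* if, near $\bar y$, the map $w$ is analytic and every $A_j\circ w$ has constant rank. Ordinary points form a dense open subset of $\mathcal X$.

### 2.2. Limit sections.

A closed convex set $H$ with nonempty interior is a *limit section* of a closed convex set $K$ if $H=\lim_l\phi_l^{-1}(K)$ for some affine maps $\phi_l$. We say that $K$ has a *seam* if $\Sigma$ is a limit section of $K$.

LEMMA 2.1. *If $K$ has nonempty interior, then the maps $\phi_l$ can be chosen so that their ranges meet $\operatorname{int}K$. For any $K$, a limit section of a limit section of $K$ is a limit section of $K$.*

*Proof.* Let $e\in\operatorname{int}K$ and $\phi^{-1}(K)\ne\emptyset$. The range of $\phi_\delta=(1-\delta)\phi+\delta e$ meets $\operatorname{int}K$. The sets $\phi_\delta^{-1}(K)$ contain $\phi^{-1}(K)$ and converge to it as $\delta\downarrow0$. A diagonal sequence gives the first assertion.

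Now let $H=\lim_l\phi_l^{-1}(K)$ and $H'=\lim_i\chi_i^{-1}(H)$. We may assume that each $\chi_i$ meets $\operatorname{int}H$. Then $\chi_i^{-1}(H)=\lim_l(\phi_l\chi_i)^{-1}(K)$, and we again take a diagonal sequence. □

LEMMA 2.2. *Let $K$ be tame and without a seam. Let $H\subset\mathbb R^2$ be a limit section of $K$ that contains $\Sigma_C$ for some $C>0$. Then, for every $c>0$, we have $(t,ct^4)\in H$ for all small $t>0$.*

*Proof.* Unless $H=\mathbb R^2$, it is the epigraph of a finite convex function $b(t)\le C(t)_+^4$. By (T4), the intersection of $H$ with the unit disc is tame. By (T2), $(b(t))_+/t^4$ has a limit $c'$ as $t\downarrow0$.

Suppose that $c'>0$. Then $b(0)=b'(0+)=0$, so convexity gives $b\ge0$. Hence $b=0$ on $(-\infty,0]$. The preimages of $H$ under

$$\Delta_t(x)=(tx_1,t^4x_2) \tag{2.3}$$

therefore converge to $\Sigma_{c'}$ as $t\downarrow0$. By Lemma 2.1, $K$ has a seam, a contradiction. Thus $c'=0$. □

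## 3. Analysis at a crossing.

### 3.1. A standard form.

We use coordinates $(s,z,u)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$, and give $s$, $z$, and each $u_i$ the weights $2$, $3$, and $4$. Put

$$\delta_\epsilon(s,z,u)=(\epsilon^2s,\epsilon^3z,\epsilon^4u),\qquad h_0=su_1+s^3-z^2.$$

The *initial form* $[v]$ of a nonzero analytic germ $v$ is the sum of its terms of least weight.

LEMMA 3.1. *Let $\bar y\in\mathcal X$, and let finitely many subspaces $N_j$ of the tangent space $T$ at $\bar y$ be given, each of codimension less than $r$. There are affine functions $s,z,u_1,\dots,u_{m-2},h$ on $\mathbb R^n$, vanishing at $\bar y$, such that:*

1. *$(s,z,u)$ are local coordinates on $\mathcal X$;*
2. *the restriction of $h$ to $\mathcal X$ has initial form $h_0$;*
3. *$du_1$ does not vanish identically on any $N_j$.*

*Proof.* For an active constraint and $y\in\mathcal X$,

$$-\nabla q_i(\bar y)^t(y-\bar y)=(y-\bar y)^tC_i(y-\bar y). \tag{3.1}$$

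Let $\mathcal Q$ be the span of the active forms restricted to $T$. By (3.1), each member of $\mathcal Q$ is the quadratic part on $\mathcal X$ of an affine function whose value and tangential derivative vanish at $\bar y$.

The unit sphere of $\mathcal Q$ is connected, so it is not the union of its positive and negative semidefinite parts. The indefinite forms thus make up a nonempty open subset of $\mathcal Q$. The forms of maximal rank are dense. We can therefore choose an indefinite $q\in\mathcal Q$ of rank at least $r$, and then $b\in\mathcal Q$ independent of $q$. Let $h$ and $v$ be the corresponding affine functions.

Each $N_j$ contains a vector $\xi_j$ outside the null space of $q$. Let $\xi_0$ be any further vector outside this null space. Since $q$ is indefinite of rank at least three, it is irreducible and divides every polynomial that vanishes on its real zero set. It does not divide $b\prod_jq(\cdot,\xi_j)$. Hence there is $e_s\in T$ with

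$$q(e_s)=0,\qquad b(e_s)\ne0,\qquad q(e_s,\xi_j)\ne0\quad\text{for all }j.$$

On the hyperplane $q(e_s,\cdot)=0$, the form $q$ has rank at least one. After changing the signs of $q$ and $h$ if necessary, choose $e_z$ in this hyperplane with $q(e_z)=-1$. Complete $e_s,e_z$ to a basis of the hyperplane by $e_2,\dots,e_{m-2}$, and choose $e_1$ with $2q(e_s,e_1)=1$.

Take affine functions $s,z,u$ whose differentials on $T$ form the dual basis. Then $du_1=2q(e_s,\cdot)$, which gives part 3. On $\mathcal X$, for some constant $a$,

$$h=su_1+as^3-z^2+\text{terms of weight at least }7.$$

Scale $v$ so that $[v]=s^2$, and replace $u_1$ by $u_1+(a-1)v$. This preserves $du_1$ on $T$ and changes $a$ to $1$. □

Put $\rho=\|u\|^2$. Let $\pi$ be the sum of the slacks of the active bounds. It is a quadratic function, nonnegative on $F$, and near $\bar y$ its zero set in $F$ is $\mathcal X$.

LEMMA 3.2. *There is a quadratic function $\tilde s$, whose restriction to $\mathcal X$ has initial form $s$, with the following property. For every $\tau>0$ there is $\lambda\ge0$ such that*

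$$2\tau^4+\tau^3\tilde s+16\rho+4\tau^{-2}h^2+\lambda\pi\ge0\quad\text{on }F. \tag{3.2}$$

*Proof.* Consider a point of $\mathcal X$ near $\bar y$ with $s=-\sigma<0$. If $\|u\|\le\sigma^2/4$, then

$$-h\ge\tfrac34\sigma^3+z^2-O\big((\sigma^3+z^2)^{7/6}\big)\ge\tfrac12\sigma^3.$$

Thus there is a closed ball $\mathcal B$ about $\bar y$ in which each such point satisfies $16\rho\ge\sigma^4$ or $4h^2\ge\sigma^6$. Treating $\sigma\le\tau$ and $\sigma\ge\tau$ separately, we obtain

$$\tau^4+\tau^3s+16\rho+4\tau^{-2}h^2\ge0\quad\text{on }\mathcal X\cap\mathcal B.$$

Let $\tilde s=s+C_0\|y-\bar y\|^2$, with $C_0$ so large that $\tilde s\ge0$ outside $\mathcal B$. With $\lambda=0$, the left side of (3.2) is positive outside $\mathcal B$ and on $\mathcal X\cap\mathcal B$. Since $F\cap\mathcal B$ is compact, a sufficiently large $\lambda$ gives (3.2). □

### 3.2. A necessary condition.

THEOREM 3.3. *Suppose that $(P)$ has a crossing of rank $r$, and that the formulation (2.1) is $\kappa$-accurate at an ordinary point $\bar y\in\mathcal X$. Then there is an index $j$ such that $d_j\ge r$ and $K_j$ has a seam.*

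*Proof.* Call constraint $j$ *small* if $d_j<r$. Apply Lemma 3.1 with $N_j$ equal to the kernel of the differential of $A_j\circ w$ at $\bar y$, for each small constraint.

*Step 1: magnification.* Let $V$ be the span of $1$ and the components of $w$, regarded as analytic germs on $\mathcal X$ at $\bar y$. It contains the restrictions of all quadratic functions. Elimination in order of weight gives a basis $1,v_1,\dots,v_N$ such that $1,[v_1],\dots,[v_N]$ are linearly independent. Let $W$ be the span of these polynomials, and let $\nu_i$ be the weight of $[v_i]$. The space $W$ contains the initial form of every nonzero element of $V$.

Write $w=a_0+\sum v_ia_i$. On the affine space of linear functionals $L$ on $W$ with $L(1)=1$, define

$$\phi_\epsilon(L)=a_0+\sum_i\epsilon^{\nu_i}L([v_i])\,a_i.$$

Let $\ell$ be an affine function of the lifted variables, and put $v=\ell\circ w$. If $v=0$, then $\ell\circ\phi_\epsilon=0$. Otherwise, with $\nu$ the weight of $[v]$,

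$$\ell(\phi_\epsilon(L))=\epsilon^{\nu}\big(L([v])+O(\epsilon)\big), \tag{3.3}$$

uniformly for bounded $L$.

Choose a sequence $\epsilon\downarrow0$ along which each $(A_j\phi_\epsilon)^{-1}(K_j)$ converges, and call the limit $K_j'$. For $a\in\mathbb R^m$, the functional with values $\epsilon^{-\nu_i}v_i(\delta_\epsilon a)$ on the $[v_i]$ is mapped by $\phi_\epsilon$ to $w(\delta_\epsilon a)\in K$. It converges to the evaluation functional $E_a$. Hence every $K_j'$ contains every $E_a$.

The convex hull of the $E_a$ has nonempty interior. Thus $K_j'$ is a limit section of $K_j$, and

$$K':=\bigcap_jK_j'=\lim\phi_\epsilon^{-1}(K).$$

By (2.2), a quadratic $f\ge0$ on $F$ satisfies $\hat f\ge-(\kappa-1)f(\bar y)$ on $K$. Apply this to (3.2) with $\tau=\epsilon^2\theta$. Since $\hat\pi\circ\phi_\epsilon=0$, division by $\epsilon^8$ and (3.3) give

$$2\kappa\theta^4+\theta^3L(s)+16L(\rho)+4\theta^{-2}L(h_0^2)\ge0\qquad(L\in K',\ \theta>0).$$

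Now let $\mathcal Y=\{h_0=0\}\subset\mathbb R^m$, and intersect all the sets with the affine hull of $\{E_a:a\in\mathcal Y\}$. This amounts to replacing $W$ by its space of restrictions to $\mathcal Y$, and we keep the same notation. By Lemma 2.1, $K_j'$ is still a limit section of $K_j$. We now have

$$2\kappa\theta^4+\theta^3L(s)+16L(\rho)\ge0\qquad(L\in K',\ \theta>0). \tag{3.4}$$

*Step 2: removal of the auxiliary variables.* Suppose that $K'$ has a recession direction $D$, not in its lineality space, with

$$D(1)=D(s)=D(\rho)=0. \tag{3.5}$$

Then $D$ is a recession direction of each $K_j'$. Replace $K_j'$ by

$$\operatorname{cl}(K_j'+\mathbb RD)=\lim_{t\to\infty}(K_j'-tD).$$

The sets on the right increase with $t$ and have a common interior point, so the new intersection is $\operatorname{cl}(K'+\mathbb RD)$. Inequality (3.4) is preserved, and each new set is a limit section of $K_j$. The lineality space of $K'$ has grown. After finitely many replacements, no such $D$ remains.

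Let $\mathcal P=\{p\in W:L(p)\ge0\text{ for all }L\in K'\}$. Its members are nonnegative on $\mathcal Y$. A functional that satisfies (3.5) and is nonnegative on $\mathcal P$ must now vanish on $\mathcal P$. It follows that, for every polynomial curve $\gamma$ in $\mathcal Y$,

$$\deg(p\circ\gamma)\le\max\{0,\deg(s\circ\gamma),\deg(\rho\circ\gamma)\}\qquad(p\in\mathcal P). \tag{3.6}$$

Indeed, let $e$ be the largest degree that occurs on the left. If $e$ exceeded the right side, the coefficient of $t^e$ in $p(\gamma(t))$ would satisfy (3.5) and be nonnegative, but not identically zero, on $\mathcal P$.

We claim that every $p\in\mathcal P$ has the form

$$p=p_0+p_1s+b^tu+u^tMu \tag{3.7}$$

with constant coefficients. Using $z^2=su_1+s^3$, represent $p$ by a polynomial of degree at most one in $z$. This representative is unique, since both signs of $z$ occur over an open set of pairs $(s,u)$. Applying (3.6) to the curves $\delta_ta$, $a\in\mathcal Y$, shows that all its terms have weight at most $8$. Therefore

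$$p=b_0(s,z)+\sum_iu_ib_i(s,z)+u^tMu.$$

The monomials $s^i$ and $zs^i$ have distinct weights, none equal to $1$. The curve $(t^2,t^3,0)$ in (3.6) thus gives $b_0=p_0+p_1s$.

For large $t$, the set $\mathcal Y$ contains points with $s=t^2$, $u=\pm te_i$, and $z=t^3(1+o(1))$. At these points $p=\pm t\,b_i(s,z)+O(t^2)$. A nonconstant $b_i$ would be asymptotic to a nonzero multiple of $t^e$ with $e\ge2$, and one choice of sign would make $p$ negative. This proves (3.7).

*Step 3: a plane section.* For functions of the form (3.7), put

$$L_x(p)=p_0-x_1p_1+x_2\frac{\operatorname{tr}M}{m-2}.$$

Extend the three coefficient functionals linearly to $W$, so that $L_x$ is affine in $x$. Let

$$H_j=\{x:L_x\in K_j'\},\qquad H=\bigcap_jH_j.$$

Let $p\in\mathcal P$. The points $(0,0,u)$ and $(t^2,t^3,0)$ lie in $\mathcal Y$, so $p_0\ge0$, $M\succeq0$, and $p_1\ge0$. Averaging $p$ over the points $(-\sigma,0,-\sigma^2e_1)$ and $(0,0,\sigma^2e_1)$ of $\mathcal Y$ gives

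$$p_0-\tfrac12\sigma p_1+\sigma^4M_{11}\ge0.$$

Take $\sigma=2(x_1)_+$. We obtain $L_x(p)\ge0$ for all $x\in\Sigma_C$, where $C=16(m-2)$.

On the other hand, $L_x(s)=-x_1$ and $L_x(\rho)=x_2$. In (3.4), let $\theta\downarrow0$, or take $\theta=x_1/(4\kappa)$ when $x_1>0$. With $c=1/(2048\kappa^3)$, we conclude that

$$\Sigma_C\subset H\subset\Sigma_c. \tag{3.8}$$

In particular, each $H_j$ has nonempty interior and is a limit section of $K_j$.

*Step 4: the small constraints.* Let constraint $j$ be small, and let $V_j\subset V$ be spanned by $1$ and the components of $A_j\circ w$. By constant rank and part 3 of Lemma 3.1, there is an analytic vector field that annihilates $V_j$ and whose $u$-component $\eta$ at $\bar y$ has $\eta_1=1$. Its part of least weight is $\eta^t\partial_u$. Hence $\eta^t\partial_u[v]=0$ for every nonzero $v\in V_j$.

Choose a basis of $V_j$ with independent initial forms. By (3.3), the kernels of the linear parts of $A_j\phi_\epsilon$ converge to the annihilator of these initial forms. The set $K_j'$ is invariant under translation by this annihilator. In particular, $E_{(0,0,t\eta)}-E_0$ lies in its lineality space for every $t$. This remains true after the restriction to $\mathcal Y$ and after Step 2.

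Let $L(p)\ge0$ be any inequality valid on $K_j'$. Then $p\in\mathcal P$, so $p$ has the form (3.7), and $p(0,0,t\eta)=p_0$ for all $t$. For every real $s$, the point $(s,0,-s^2\eta)$ lies in $\mathcal Y$, and the value of $p$ there is $p_0+p_1s$. Hence $p_1=0$. It follows that $H_j$ contains the half-plane $x_2\ge0$.

Finally, suppose that none of the other sets $K_j$ has a seam. By Lemma 2.2 and Step 4, every $H_j$ contains $(t,ct^4/2)$ for small $t>0$. This contradicts (3.8). □

## 4. Eigenvalue and entropy constraints.

### 4.1. The rational case.

THEOREM 4.1. *A closed convex set $K$ has no seam in either of the following cases.*

1. *It has nonempty interior and a self-concordant barrier whose Hessian is a rational function.*
2. *It is the set $\{p\le0\}$ for a convex polynomial $p$.*

*Proof.* Suppose that $\phi_l^{-1}(K)\to\Sigma$.

*Case 1.* Let $f$ be the barrier, with parameter $\vartheta$. For $a\in\operatorname{int}K$, put $d(a,e)=\sup\{t:a\pm te\in K\}$. The Dikin inequalities [20, Chapter 2] state that

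$$d(a,e)^{-2}\le f''(a)[e,e]\le(1+3\vartheta)^2d(a,e)^{-2}.$$

Choosing the interior point in the proof of Lemma 2.1 generically, we may assume that the range of $\phi_l$ meets $\operatorname{int}K$ and that a common denominator of $f''$ does not vanish identically on it. Then $\partial_2^2(f\circ\phi_l)=P_l/Q_l$, with polynomials of bounded degree. Normalize the pair $(P_l,Q_l)$ and pass to a nonzero limit $(P,Q)$. On $\operatorname{int}\Sigma$,

$$|Q|\le|P|\,\big(x_2-(x_1)_+^4\big)^2\le(1+3\vartheta)^2|Q|. \tag{4.1}$$

Both polynomials are thus nonzero, and by continuity we may cancel their common factors in (4.1).

The first inequality makes $Q$ vanish on the arc $x_2=x_1^4$, $x_1>0$. Hence $x_2-x_1^4$ divides $Q$. The arc with $x_1<0$ lies in $\operatorname{int}\Sigma$, and the second inequality makes $P$ vanish there. Hence $x_2-x_1^4$ also divides $P$, a contradiction.

*Case 2.* A subsequence of the normalized polynomials $p\circ\phi_l$ converges to a nonzero convex polynomial that is nonpositive on $\Sigma$ and nonnegative outside it. This limit vanishes on half of the quartic curve, and so on all of it. It thus attains its maximum over $\Sigma$ at an interior point. By convexity it vanishes on $\Sigma$, a contradiction. □

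*Remark 1.* The sets in Case 1 are semialgebraic, since their boundaries lie in the zero set of the denominator. They include every hyperbolicity cone, with the barrier $-\log p$ [15]. In particular, the theorem covers linear matrix inequalities. It also covers nonnegativity of the eigenvalues in an affine family of nonsymmetric matrices whose members all have real spectrum.

### 4.2. The transcendental case.

Let $g$ be one of the operator concave functions

$$\log t,\qquad t^\gamma\ \ (0<\gamma<1),\qquad -t^\gamma\ \ (-1\le\gamma<0\ \text{ or }\ 1<\gamma\le2).$$

For real symmetric $R,S\succ0$, put

$$P_g(R,S)=R^{1/2}g(R^{-1/2}SR^{-1/2})R^{1/2}=R\,g(R^{-1}S).$$

Let $\Phi$ be a linear map between spaces of symmetric matrices that preserves positive semidefiniteness. We call

$$K_g=\operatorname{cl}\{(R,S,Z):R,S\succ0,\ \Phi(P_g(R,S))\succeq Z\} \tag{4.2}$$

a *perspective cone*. It is convex and tame.

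The scalar cases describe the exponential and power cones. Affine preimages of the matrix cases give the quantum and operator relative entropy cones and the cones of the functions $\operatorname{tr}(R^{1-\gamma}S^\gamma)$ [13]. Hermitian matrices are included through their real representation.

We use the compatibility inequality of Fawzi and Saunderson [13, Proposition 3.5 and Lemma 3.7]. For $\Xi=\Phi\circ P_g$ and $f=-\log\det R-\log\det S$, it states that, in every direction $e$,

$$\pm D^3\Xi[e]\preceq-3\,(D^2f[e])^{1/2}D^2\Xi[e]. \tag{4.3}$$

THEOREM 4.2. *If $g=\log$, or if $\gamma$ is irrational, then $K_g$ has no seam.*

*Proof.* Suppose that $\phi_l^{-1}(K_g)\to\Sigma$, where each $\phi_l=(R_l,S_l,Z_l)$ meets $\operatorname{int}K_g$. Put

$$G_l=\{x:R_l(x),S_l(x)\succ0\},\qquad U=\{x:x_2>0\}.$$

*Step 1: the domain.* A subsequence of the closures of $G_l$ converges to a set $G\supset\Sigma$, which is a limit section of a product of two semidefinite cones. By Theorem 4.1 and Lemma 2.2, any compact subset of $U$ lies in the interior of $\Delta_t^{-1}(G)$ for small $t$. The maps $\Delta_t$ preserve $\Sigma$. Replacing $\phi_l$ by $\phi_l\Delta_{t_l}$, with $t_l\downarrow0$ slowly, we may assume that each compact subset of $U$ is eventually contained in $G_l$.

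*Step 2: the limiting pencil.* On $G_l$, the section is defined by $\mathcal A_l\succeq0$, where

$$\mathcal A_l=\Phi(P_g(R_l,S_l))-Z_l$$

is matrix concave. For large $l$ we have $\mathcal A_l(0,1)\succ0$, and we normalize by a congruence so that $\mathcal A_l(0,1)=I$. Concavity gives $0\preceq\mathcal A_l\preceq2I$ on a fixed disc about $(0,1)$.

Let $\chi$ be the restriction of $v^t\mathcal A_lv$ to a line, where $\|v\|=1$. By (4.3),

$$|\chi'''|\le C|\chi''|/d, \tag{4.4}$$

where $d$ is the distance along the line to the complement of $G_l$, and $C$ depends only on the order of $R$ and $S$. Consequently the values of $\chi''$ along a segment in a fixed compact subset of $U$ are uniformly comparable. Applied to lines through $(0,1)$, this extends the bound on the disc to a bound on every compact subset of $U$. A subsequence therefore converges locally uniformly to a matrix concave function $\mathcal A$ on $U$.

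On horizontal lines $d\to\infty$, so (4.4) shows that $\mathcal A$ has degree at most two in $x_1$. It is concave, and positive semidefinite for all $x_1<0$, so it is affine in $x_1$. Concavity forces equal slopes on parallel lines. Hence

$$\mathcal A(x)=\mathcal B(x_2)-x_1A,\qquad A\succeq0.$$

By concavity, $\mathcal A\succ0$ on $\operatorname{int}\Sigma$. It is not positive definite at any point of $U\setminus\Sigma$. Therefore

$$\mathcal B(t)\succ0,\qquad\det\big(\mathcal B(t)-t^{1/4}A\big)=0\qquad(t>0). \tag{4.5}$$

*Step 3: continuation of the eigenvalues.* Write $R(t)=R_l(0,t)$ and $S(t)=S_l(0,t)$. Outside a subset of $\mathbb C$ whose cardinality is bounded independently of $l$, both matrices are invertible and $R^{-1}S$ has a constant number of distinct eigenvalues. After passing to a subsequence, we can choose one annulus $a<|t|<b$ that avoids all these exceptional sets.

Put $t=e^\zeta$. On the strip $\Omega=\{\log a<\operatorname{Re}\zeta<\log b\}$, the distinct eigenvalues are nonvanishing holomorphic functions $\lambda_j(\zeta)$. They are positive for real $\zeta$, because the pencil is definite there. A shift by $2\pi i$ permutes them, so $\lambda_j(\zeta+2\pi i)$ is also real for real $\zeta$. By reflection it equals $\lambda_j(\zeta-2\pi i)$. Thus each $\lambda_j$ has period $4\pi i$.

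It follows that $\log\lambda_j-n_j\zeta/2$ has period $4\pi i$ for some integer $n_j$. For nonreal $t$ and $c\ge0$, the matrix $S(t)+cR(t)$ is invertible, since this symmetric pencil is positive definite at a real value of $t$. Hence $\lambda_j$ avoids $(-\infty,0]$ when $\operatorname{Im}\zeta\notin\pi\mathbb Z$. Its argument changes by at most $2\pi$ across each strip of height $\pi$, and so $|n_j|\le4$.

For real $\zeta$, interpolation gives

$$P_g(R,S)=\sum_jg(\lambda_j)\,R\prod_{j'\ne j}\frac{R^{-1}S-\lambda_{j'}I}{\lambda_j-\lambda_{j'}}. \tag{4.6}$$

Put $\omega(\zeta)=\zeta$ if $g=\log$, and $\omega(\zeta)=e^{\gamma\zeta/2}$ otherwise. By (4.6), $\mathcal A_l(0,e^\zeta)$ continues to $\Omega$ in the form

$$\sum_\nu M_{l,\nu}(\zeta)\,\omega(\zeta)^\nu. \tag{4.7}$$

Here $\nu\in\{0,1\}$ in the first case, and $\nu$ is an integer with $|\nu|\le4$ in the second. The coefficients are holomorphic, have period $4\pi i$, and are real symmetric for real $\zeta$.

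*Step 4: convergence of the continuations.* Fix an entry $f_l$ of (4.7) and a bounded open rectangle in $\Omega$ that meets the real axis. If $f_l$ is nonconstant, the number of points of the rectangle at which it equals $0$ or $1$ is bounded independently of $l$.

To see this, regard $t$ and the numbers $\log\lambda_j$ as unknowns. Impose the characteristic equation, distinctness of the $\lambda_j$, and the prescribed value of the entry, computed from (4.6). The imaginary parts of the logarithms are uniformly bounded on the rectangle. With this bound imposed, the solution sets belong to one tame family. Each point in question gives an isolated solution, and boundedly many $\zeta$ give the same $t$. The assertion follows from (T3).

Pass to a subsequence along which these points converge. Away from their finitely many limits, Montel's theorem on functions omitting two values gives a locally uniformly convergent subsequence. Its limit is finite, because $f_l$ converges on the real segment. The maximum principle extends the convergence across the exceptional points. A subsequence of constant functions converges trivially.

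By a diagonal argument, (4.7) converges locally uniformly on $\Omega$. The coefficients can be recovered from finitely many shifts by $4\pi i$. This is a subtraction in the logarithmic case, and a Vandermonde system in the distinct numbers $e^{2\pi i\gamma\nu}$ otherwise. The coefficients therefore converge too.

We conclude that $\mathcal B(e^\zeta)$ continues as $M(\zeta,\omega(\zeta))$, where $M(\zeta,\xi)$ is a Laurent polynomial in $\xi$. Its coefficients are holomorphic, have period $4\pi i$, and are real symmetric for real $\zeta$.

*Step 5: a nonreal eigenvalue.* Continue the determinant identity in (4.5) to $\Omega$, and replace $\zeta$ by $\zeta+8\pi ij$, $j\in\mathbb Z$. This fixes $e^{\zeta/4}$ and the coefficients of $M$, while $\omega$ takes infinitely many values. Hence

$$\det\big(M(\zeta,\xi)-e^{\zeta/4}A\big)=0\qquad(\zeta\in\Omega,\ \xi\ne0).$$

Take $\operatorname{Im}\zeta=2\pi$ and $\xi$ real. Reflection and periodicity show that $M=M(\zeta,\xi)$ is real symmetric, whereas $e^{\zeta/4}=ic$ with $c>0$. Choose $v\ne0$ with $Mv=icAv$. Taking imaginary parts in $v^*Mv=ic\,v^*Av$ gives $v^*Av=0$. Thus $Av=0$ and $Mv=0$.

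So $\det M$ vanishes for all such $\zeta$ and $\xi$, and hence identically. This contradicts $\mathcal B(t)\succ0$. □

*Remark 2.* Rational exponents can produce seams, as the inequality $x_1\le x_2^{1/4}$ shows. They are handled by a further lift. For rational $\gamma$, the inequality $P_g(R,S)\succeq Z$ with $R,S\succ0$ has a semidefinite representation [12]. Semidefinite representability is preserved by linear images and by closure [14]. Hence $K_g$ is then a projection of the solution set of a linear matrix inequality.

## 5. The general result.

THEOREM 5.1. *Suppose that $(P)$ has a crossing of rank $r\ge3$. Let (2.1) be a formulation in which each $K_j$ is one of the following:*

1. *a set having a self-concordant barrier with rational Hessian, for example a semidefinite or hyperbolicity cone;*
2. *the solution set of a convex polynomial inequality;*
3. *a perspective cone (4.2);*
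4. *any tame closed convex subset of $\mathbb R^d$ with $d<r$.*

*Then the formulation is not exact. Moreover, for every $\bar y$ in a dense open subset of $\mathcal X$ and every $\kappa\ge1$, there is an objective, bounded below on $F$, such that*

$$\mu(\bar y)-\mu_K>\kappa\,(\mu(\bar y)-\mu^*).$$

*Proof.* By Remark 2, replace each perspective cone with a rational exponent by a linear matrix inequality in additional variables. This does not change $\mu_K$. By Theorems 4.1 and 4.2, each constraint of the new formulation either has no seam or has fewer than $r$ arguments. By Theorem 3.3, the formulation is not $\kappa$-accurate at any of its ordinary points. □

COROLLARY 5.2. *Let $k=2$, $n\ge5$, and $C_1\succ0$. Suppose that both constraints are active at $y^\circ$ with independent gradients, and that no neighborhood of $y^\circ$ in the intersection of the two active surfaces lies in a hyperplane. Then $(P)$ has crossings of rank $n-2$ arbitrarily near $y^\circ$, and Theorem 5.1 applies with $r=n-2$.*

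*Proof.* The restriction of $C_1$ to each tangent space has rank $n-2$. Suppose that the restriction of $C_2$ is proportional to it at every point of the intersection near $y^\circ$.

Write the intersection locally as the graph of two analytic functions $f_1,f_2$ of $n-2$ affine coordinates. By (3.1), their Hessians span the same space as the two restricted forms. We may therefore assume that $\nabla^2f_1$ is nonsingular and that $\nabla^2f_2=\lambda\nabla^2f_1$ for an analytic function $\lambda$. Symmetry of third derivatives gives

$$(\partial_i\lambda)\,\partial_j\nabla f_1=(\partial_j\lambda)\,\partial_i\nabla f_1.$$

The columns of $\nabla^2f_1$ are independent, so $\lambda$ is constant. Then $f_2-\lambda f_1$ is affine, and the intersection lies locally in a hyperplane, contrary to the hypothesis. □

*Example 5.1.* Consider the two concentric ellipsoids

$$\sum_{i=1}^5y_i^2\le2,\qquad\sum_{i=1}^5i\,y_i^2\le6.$$

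Both constraints are active at $y^\circ=e_1+e_5$, and $T$ is spanned by $e_2,e_3,e_4$. The restricted forms are $I$ and $\operatorname{diag}(2,3,4)$, so $y^\circ$ is a crossing of rank three. Hence the compact convex semialgebraic set $\operatorname{conv}\{(y,yy^t):y\in F\}$ is not a projection of any finite system of hyperbolic, convex polynomial, exponential, power, and quantum relative entropy constraints.

*Remark 3.* The second active constraint supplies the independent form $b$ in Lemma 3.1, and with it the term $s^3$ in $h_0$. The two sides of a single two-sided constraint have the same Hessian up to sign, so they never form a crossing. The same is true of two balls. This agrees with the exactness results in [27] and [16].

*Remark 4.* The decrease in Theorem 5.1 is measured from a point of the crossing. The theorem does not exclude constant factors measured from the center of concentric ellipsoids [19], additive approximations, or formulations chosen after the objective is known. It also does not decide the CDT problem for $n=3,4$, or formulations that use duals of general hyperbolicity cones.
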